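# The Critical Width for Data Identifiability in Decentralized Extreme Learning Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized multi-task learning with extreme learning machines (ELMs), an agent withholds its samples and its hidden-layer matrix $H$. Its messages depend on the data only through $H^TH$ and $H^TT$, where $T$ contains the targets. We ask how wide the hidden layer can be before these statistics determine the samples. For $N$ samples in $\mathbb R^n$ and $L$ random sigmoid neurons, the critical width is exactly $n+(N-1)/2$ if $N\le 2n$, and $(\sqrt{8Nn+1}-1)/2$ otherwise. Above it, $H^TH$ determines almost every set of samples. Below it, a continuum of data sets has the same statistics, and no individual sample is determined. Earlier guarantees for random hidden layers need at least $Nn$ neurons. We further show that a neighbour who adds arbitrarily small noise to its own reports can identify $H^TH$ from a number of rounds of DMTL-ELM or FO-DMTL-ELM that is linear in $L$.

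## I. Introduction

An ELM draws its hidden layer at random and trains only the output weights [2]. The data then enter training through two matrices, $H^TH$ and $H^TT$. This makes ELMs attractive when data cannot leave their owners. Such statistics have been described as non-reversible in federated ELMs [3], and a similar claim is made in analytic incremental learning [4].

Ye, Xiao and Skoglund [1] propose DMTL-ELM and its first-order variant FO-DMTL-ELM, in which agents with a common hidden layer learn a shared subspace. Their model forbids sharing $H$ but permits other information, including $H^TH$. They also find that increasing the width $L$ improves accuracy at the price of communication. This suggests a question: *at what width does the distinction between $H$ and $H^TH$ disappear?* The Gram matrix determines $H$ only up to an orthogonal transformation, but the rows of $H$ lie on a known $n$-dimensional manifold.

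Data reconstruction has been studied from gradients [5] and from decentralized iterates [6]. For random features, it is shown in [7] that the span of the training features locates the samples approximately when $L\gg Nn$. Finite-width guarantees based on trained weights are given in [8]. In [9], sums of $2Nn+1$ random analytic neurons are shown to determine every multiset of $N$ points. This result applies to the diagonal of $H^TH$, but a statistic with one number per neuron needs $L\ge Nn$ even for generic data.

The closest result on Gram matrices is [10, Cor. 3.2]. It recovers a generic matrix from its Gram matrix under the same dimension count as ours. However, the matrix must belong to a semialgebraic set that has been moved by a generic linear or affine map of the whole matrix space. The set of ELM matrices is transcendental, is a product of $N$ copies of one manifold, and has only $L(n+1)$ random parameters. Criteria that pass from dimension counts to uniqueness for secant varieties [11] likewise assume an algebraic model.

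To our knowledge, the critical width for ELM statistics has not been determined before. Our contributions are as follows.

- We find the exact critical width $L_c$, which is of order $n+\sqrt{Nn}$. Above it, almost every set of samples is the unique solution of the Gram equations. The comparison class contains all sets of $N$ samples, generic or not.
- Below $L_c$, we give the exact dimension of the ambiguity and show that it involves every sample.
- We show that the messages of DMTL-ELM and FO-DMTL-ELM determine $H^TH$ under an excitation assumption, although the task-specific weights are never sent.
- We evaluate the threshold for the experiments of [1]. For a USPS agent, 109 neurons suffice for generic data, whereas the all-data bound of [9] is 11,521.

Section II derives the critical width. Section III treats the decentralized algorithms. Section IV gives numerical values, and Section V concludes. The lemmas are proved in the appendices.

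## II. Data Identifiability from ELM Statistics

### A. Statistics of an ELM

Let $X\in\mathbb R^{N\times n}$ have rows $x_i$, and let $T\in\mathbb R^{N\times d}$ contain the targets. The weights $W\in\mathbb R^{L\times n}$, the biases $b\in\mathbb R^L$ and the sample size $N$ are public. With $\sigma(y)=1/(1+e^{-y})$ and all functions applied entrywise, put
$$Y=XW^T+\mathbf 1b^T,\qquad Z=e^Y,\qquad H=\sigma(Y)=\frac{Z}{1+Z},$$
$$G(X)=H^TH,\qquad B=H^TT. \tag{1}$$
Permuting the samples does not change $G$, so uniqueness always means uniqueness up to order.

**Assumption 1.** The entries of $W$ are algebraically independent over $\mathbb Q$.

This holds with probability one if $W$ has a density. The biases are arbitrary. We write $\operatorname{col}W\subseteq\mathbb C^L$ for the complex column space.

**Proposition 1.** Under Assumption 1, the following hold.

(a) On every nonempty open set of $X$, the entries of $Y$ are $\mathbb Q$-linearly independent modulo constants, and the entries of $H$ are algebraically independent over $\mathbb C$.

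(b) Every square submatrix of $W$ is invertible.

(c) If $L>n$, then $\operatorname{col}W$ contains no nonzero rational vector, and every rational $L\times L$ matrix that maps $\operatorname{col}W$ into itself is scalar.

*Proof.* The rows of $W$ are $\mathbb Q$-linearly independent, which gives the first claim in (a). Distinct monomials in $Z$ are therefore multiples of exponentials of distinct linear forms, and these are linearly independent. Since $H$ and $Z$ generate the same field, (a) follows. Part (b) holds because minors are nonzero integer polynomials.

For (c), let $q$ be such a vector and $M$ such a matrix. The minors of order $n+1$ of $[W\;q]$ and $[W\;MW]$ are rational polynomials that vanish at $W$, so they vanish identically. Thus $q$ lies in every $n$-dimensional subspace and is zero. Likewise, $M$ preserves every such subspace, hence every line, and is scalar. ∎

By (a), a nonzero polynomial in $H$ is a nonzero analytic function of $X$. It therefore vanishes only on a null set of $X$.

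### B. The critical width

Let $p=\min\{N,L\}$ and define
$$D=D(N,L)=pL-\frac{p(p-1)}2 . \tag{2}$$
This is the dimension of the set of positive semidefinite $L\times L$ matrices of rank at most $N$. It increases strictly with $L$. It equals $NL-N(N-1)/2$ for $L\ge N-1$, and $L(L+1)/2$ for $L\le N$. Hence $D-Nn$ has the same sign as $L-L_c$, where
$$L_c=\begin{cases} n+\dfrac{N-1}{2}, & N\le 2n,\\[2mm] \dfrac{\sqrt{8Nn+1}-1}{2}, & N>2n.\end{cases} \tag{3}$$

Two things could prevent this count from giving the true threshold. The Gram equations could be dependent on the set of ELM matrices. Even if they are independent, they could have a second, distant solution. We exclude both.

### C. Identifiability analysis

For vectors $u,v$, let $u\odot v=uv^T+vu^T$, and let $\circ$ denote the entrywise product. For $N\times L$ matrices $H,E$ with rows $h_i,E_i$, define
$$J_H(E)=\sum_{i=1}^N h_i\odot\big(h_i\circ(\mathbf 1-h_i)\circ E_i\big),\qquad \mathcal W=\{VW^T:V\in\mathbb C^{N\times n}\}. \tag{4}$$
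Then $dG_X(V)=J_H(VW^T)$.

We bound the rank of $J_H$ by saturating the neurons, in the spirit of the tropical method of [12]. The limit is a packing problem. Consider the complete graph on $\{1,\dots,L\}$ with a loop at each vertex. A *star* with centre $c$ and leaf set $S$ consists of the edges $\{c,l\}$ with $l\in S$, and its size is $|S|$. We allow $c\in S$ and $S=\emptyset$.

**Lemma 1** (Balanced stars). There are $N$ edge-disjoint stars whose sizes sum to $D$ and differ by at most one.

*Proof.* See Appendix A. This is a version of the star decomposition theorem of [13], and we include a proof for completeness. ∎

**Lemma 2** (Rank). Let Assumption 1 hold.

(a) The rank of $dG_X$ never exceeds $D$, and it equals $\min\{D,Nn\}$ for almost every $X$.

(b) If $D>Nn$ and $E\in\mathbb C^{N\times L}\setminus\mathcal W$, then $J_H$ is injective on $\mathcal W+\mathbb CE$ for some matrix $H$.

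*Proof.* See Appendix B. ∎

Part (b) uses the one spare equation that is available when $D>Nn$. Together with Ax's theorem on the exponential function [14], it gives the main step.

**Lemma 3** (Rigidity). Let Assumption 1 hold and let $D>Nn$. Let $\Phi$ be a real-analytic local diffeomorphism from a connected open set $\Omega\subseteq\mathbb R^{N\times n}$ into $\mathbb R^{N\times n}$. If $G\circ\Phi=G$ on $\Omega$, then $\Phi(X)=\Pi X$ for a fixed permutation matrix $\Pi$.

*Proof.* See Appendix C. ∎

**Theorem 1.** Under Assumption 1, the following hold for almost every $X\in\mathbb R^{N\times n}$.

(a) If $L>L_c$, every $X'\in\mathbb R^{N\times n}$ with $G(X')=G(X)$ is a row permutation of $X$. Moreover, for each compact set $\mathcal K$ there is a constant $C$, depending on $X$, $\mathcal K$ and the hidden layer, such that
$$\min_\Pi\|X'-\Pi X\|\le C\,\|G(X')-G(X)\|\qquad(X'\in\mathcal K).$$

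(b) If $L=L_c$, then $X$ is an isolated solution of $G(X')=G(X)$.

(c) If $L<L_c$, the solutions near $X$ form an analytic manifold of dimension $Nn-D$, on which none of the $N$ samples is constant. For each solution $X'$ and each $T$, there is a $T'$ such that $(X',T')$ and $(X,T)$ have the same statistics $(G,B)$.

*Proof.* (a) Call $X$ regular if $dG_X$ is injective. By Lemma 2, the regular points form an open set with null complement. Cover it by countably many open sets $\Omega_\alpha$, on each of which some selection $G_\alpha$ of $Nn$ entries of $G$ is a diffeomorphism onto an open set. On the open set $O_\alpha=G_\alpha^{-1}(G_\alpha(\Omega_\alpha))$, define the analytic map
$$\Psi_\alpha=(G_\alpha|_{\Omega_\alpha})^{-1}\circ G_\alpha .$$
Let $S_\alpha$ consist of those $X'\in O_\alpha$ for which $G(\Psi_\alpha(X'))=G(X')$ and $\Psi_\alpha(X')$ is not a row permutation of $X'$. Every point of $\Omega_\alpha$ at which uniqueness fails belongs to $\Psi_\alpha(S_\alpha)$.

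Consider a connected component of $O_\alpha$. If $G\circ\Psi_\alpha-G$ is not identically zero there, its zero set is null. If it is identically zero, the chain rule shows that $d\Psi_\alpha$ is invertible at each regular point. By Lemma 3, $\Psi_\alpha$ is then a row permutation on a small ball, and hence on the whole component. In both cases $S_\alpha$ meets the component in a null set. Smooth maps between open sets of equal dimension preserve null sets, so $\Psi_\alpha(S_\alpha)$ is null. This proves uniqueness.

The inequality holds near each $\Pi X$ because $dG$ is injective there. On the rest of $\mathcal K$ it follows from uniqueness and compactness.

(b) This follows from Lemma 2(a), since $dG_X$ is injective for almost every $X$.

(c) Near almost every $X$, the rank is constantly $D$. Thus the solutions form a manifold with tangent space $\ker dG_X$, of dimension $Nn-D>0$. Let $k_i(X)$ be the dimension of the subspace of this kernel on which row $i$ vanishes. The function $k_i$ attains its minimum outside a null set, and by symmetry this minimum does not depend on $i$. If $k_i(X)=Nn-D$ held for one $i$, it would hold for all $i$, and the kernel would be zero. Hence every sample varies along the manifold.

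Finally, $H'^TH'=H^TH$ implies $H'=QH$ for an orthogonal matrix $Q$, and we take $T'=QT$. ∎

Above the threshold, $B$ also determines the targets for almost every $X$ in two common cases. If $N\le L$, then $H$ has full row rank. If the labels are one-hot, then different subsets of the rows of $H$ have different sums by Proposition 1(a).

Part (c) allows real targets to change. For classification, the following version keeps the labels fixed.

**Proposition 2.** Fix $T$ of rank $d$. If $Ld+D(N-d,L)<Nn$, then almost every $X$ lies on a manifold of positive dimension on which $(G,B)$ is constant.

*Proof.* Choose an orthogonal matrix $Q$ whose first $d$ rows span the column space of $T$. Split $QH$ into its first $d$ rows $H_1$ and the remaining rows $H_2$. Then $(G,B)$ is a function of $(H_1,H_2^TH_2)$. The differential of this pair has rank at most $Ld+D(N-d,L)$, by the upper bound in Appendix B. Apply the constant rank theorem on the open set of full measure where the rank is maximal. ∎

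## III. Identifiability in Decentralized Multi-Task ELMs

### A. Observation model

We follow one agent of [1] and omit its index. It holds a shared factor $U^k\in\mathbb R^{L\times r}$, which it transmits, and a private head $A^k\in\mathbb R^{r\times d}$. The initial values are public and $A^0\ne0$; in [1] all their entries are one. With scalar proximal matrices, the updates are
$$cU^{k+1}=R^k-\Gamma^{k+1}\ \ \text{(DMTL-ELM)},\qquad cU^{k+1}=R^k-\Gamma^{k}\ \ \text{(FO-DMTL-ELM)}, \tag{5}$$
$$A^{k}=\big((U^k)^TGU^k+\kappa I\big)^{-1}\big((U^k)^TB+\zeta A^{k-1}\big). \tag{6}$$
Here $c>0$ and $\kappa>\zeta\ge0$ are public constants. The input $R^k$ collects the terms formed from earlier messages and the multipliers. The local gradient is
$$\Gamma^k=(GU^k\hat A^k-B)(\hat A^k)^T, \tag{7}$$
where $\hat A^k=A^{k-1}$ for DMTL-ELM and $\hat A^k=A^k$ for FO-DMTL-ELM.

The observer knows the inputs $R^k$ and the messages $U^k$. An example is the hub of the master-slave network used in [1]. After $K$ rounds it knows $\Gamma^1,\dots,\Gamma^{K-1}$ from (5), but it has not seen the heads.

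The alternative protocol discussed in [1] transmits $(A^k(A^k)^T)\otimes G$, so its first message already discloses $G$. For (5)–(7), we use the following excitation condition.

**Assumption 2.** Conditionally on the data and on the preceding rounds, $R^k$ has a density.

This holds if one neighbour maintains the multiplier of the common edge and adds independent Gaussian noise, of any positive variance, to the value it reports. No condition is placed on the dual step sizes.

### B. Identifiability analysis

A *candidate* is a pair $(G',B')$ with $G'$ positive semidefinite. Given the messages, it generates its own heads and gradients by (6) and (7), starting from $A^0$. In the next two lemmas, the true statistics satisfy $B\ne0$ and $\operatorname{rank}G>d$.

**Lemma 4** (Reduction). For almost every $(U^1,\dots,U^L)$, the candidates that reproduce $\Gamma^1,\dots,\Gamma^L$ form a semialgebraic set of dimension at most $q=Ld+Lr(r+1)/2$.

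*Proof.* See Appendix D. ∎

**Lemma 5** (Separation). Let $(G',B')$ be a candidate with $G'\neq G$. Whatever the current heads of the candidate and of the agent, their next two gradients are not identical as functions of the next two messages.

*Proof.* See Appendix E. ∎

We combine these by a dimension argument of the kind used in [15] and [9].

**Theorem 2.** Let Assumption 2 hold, with $B\neq0$ and $\operatorname{rank}G>d$. For either algorithm, the first
$$K=L(r^2+r+2d+1)+3$$
rounds determine $G$ with probability one.

*Proof.* Given the past, (5) makes $U^{k+1}$ an invertible affine function of $R^k$. For DMTL-ELM, this is because $U\mapsto cU+GUA^k(A^k)^T$ is positive definite. Hence the messages have a joint density, and it suffices to treat almost every sequence of messages.

Fix $U^1,\dots,U^L$ as in Lemma 4. Let $I_j$ be the set of tuples $(G',B',U^{L+1},\dots,U^{L+2j})$ such that $G'\neq G$ and the candidate reproduces the first $L+2j$ gradients. These sets are semialgebraic, and $\dim I_0\le q$.

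By Lemma 5, each fibre of the projection $I_{j+1}\to I_j$ lies in the zero set of a nonzero rational function of $2Lr$ variables. Therefore
$$\dim I_{q+1}\le q+(q+1)(2Lr-1)<2Lr(q+1).$$
The projection of $I_{q+1}$ to the message variables is thus null. Outside it, every consistent candidate has $G'=G$. The required $L+2q+2$ gradients are known after $L+2q+3=K$ rounds. ∎

Together, the two theorems answer the question of Section I. Suppose that both assumptions hold, that $\min\{N,L\}>d$ and that $B\ne0$. For almost every $X$ we have $\operatorname{rank}G=\min\{N,L\}$, so if $L>L_c$, then $K$ rounds determine all the samples with probability one.

If $L<L_c$ and the targets are real-valued, the data sets of Theorem 1(c) produce identical messages. This is true for any number of rounds and any behaviour of the other agents.

## IV. Numerical Thresholds

The experiments of [1] divide 900 training samples equally among ten agents, each with three classes. After principal component analysis, $n=64$ for USPS and $n=87$ for MNIST. Table I evaluates our formulas for generic data of these sizes. The last two rows describe an observer who receives only the sum of the ten Gram matrices, as under secure aggregation.

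**Table I.** Width thresholds for the problem sizes of [1].

| Observed Gram matrix | $N$ | $n$ | $L_c$ | Least $L>L_c$ | All-data bound of [9] |
|---|---|---|---|---|---|
| One agent, USPS | 90 | 64 | 108.5 | 109 | 11,521 |
| One agent, MNIST | 90 | 87 | 131.5 | 132 | 15,661 |
| Sum, USPS | 900 | 64 | 338.9 | 339 | 115,201 |
| Sum, MNIST | 900 | 87 | 395.2 | 396 | 156,601 |

With fixed one-hot labels and $d=3$, Proposition 2 gives non-uniqueness for a single agent when $L\le105$ for USPS and $L\le128$ for MNIST. Fixing the labels therefore lowers the threshold by at most three neurons in these cases.

In [1], DMTL-ELM is reported to outperform the baselines on USPS for $L\ge150$, and the final comparison uses $L=300$. Both widths exceed the single-agent threshold for USPS, and also that for MNIST.

## V. Conclusions

For a sigmoid ELM, the Gram matrix determines generic samples once the width exceeds (3), and it determines none of them below that width. The width in DMTL-ELM thus controls the identifiability of the data as well as accuracy and communication.

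The results are information-theoretic and concern almost every data set. We give neither a polynomial-time reconstruction algorithm nor a bound on the constant $C$. At $L=L_c$ we prove only local uniqueness. Theorem 2 uses more rounds than the 100 run in [1], and it leaves open the case of a purely passive observer. Non-uniqueness below the threshold does not imply differential privacy.

## Appendix A: Proof of Lemma 1

For $0\le k\le L$, let $f(k)=kL-k(k-1)/2$. This is the number of edges that meet a given set of $k$ vertices. Call a list of nonnegative integers with sum $D$ *admissible* if any $k\le L$ of its entries sum to at most $f(k)$.

The list $(L,L-1,\dots,L-p+1,0,\dots,0)$ of length $N$ is admissible. Moving one unit from an entry to another that is smaller by at least two does not increase the sum of the $k$ largest entries. Hence the list of length $N$ whose entries differ by at most one is admissible. We show that every admissible list is realized by edge-disjoint stars.

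Suppose first that the list has at most $L$ entries. Give the entries distinct centres, and create as many slots at each centre as its entry prescribes. A set of slots that involves $k$ centres has at most $f(k)$ elements, and exactly $f(k)$ edges meet those centres. By Hall's theorem, the slots can be assigned distinct incident edges.

Now let $s_1\ge\dots\ge s_M$ be admissible with $M>L$, so that $D=f(L)$. Merge the last two entries. To see that the new list is admissible, it suffices to check that
$$s_1+\dots+s_{k-1}+s_{M-1}+s_M\le f(k)\qquad(1\le k\le L).$$
If $s_{M-1}+s_M\le L-k+1=f(k)-f(k-1)$, this is immediate. Otherwise, each of the omitted entries $s_k,\dots,s_{M-2}$ exceeds $(L-k+1)/2$, and there are at least $L-k$ of them. Their sum is at least $f(L)-f(k)$, which again gives the inequality.

By induction the merged list is realized, and we split the merged star in two. ∎

## Appendix B: Proof of Lemma 2

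*Upper bound.* Each matrix in the image of $dG_X$ has the form $H^TF+F^TH$. It therefore vanishes as a bilinear form on $\ker H$, which has dimension at least $L-p$. Such symmetric matrices form a space of dimension at most
$$\frac{L(L+1)}2-\frac{(L-p)(L-p+1)}2=D.$$

*Degeneration.* Let $(c_i,S_i)$, $i=1,\dots,N$, be edge-disjoint stars, and let $\varepsilon_i>0$. Set $h_{il}=\varepsilon_i$ for $l\in S_i$ and $h_{il}=\varepsilon_i^2$ otherwise. Then replace the entry $h_{ic_i}$ by one minus its value. Write $e_l$ for the coordinate vectors. As $\varepsilon_i\to0$, we have $h_i\to e_{c_i}$, and for every $v\in\mathbb C^L$,
$$\varepsilon_i^{-1}\,h_i\odot\big(h_i\circ(\mathbf 1-h_i)\circ v\big)\longrightarrow\sum_{l\in S_i}v_l\;e_{c_i}\odot e_l. \tag{8}$$
The matrices $e_c\odot e_l$ belonging to distinct edges are linearly independent.

*Part (a).* Take the stars of Lemma 1 and trim each to size at most $n$. Since the original sizes differ by at most one, $\min\{D,Nn\}$ edges remain. By Proposition 1(b), $\operatorname{col}W$ projects onto the coordinates in each $S_i$. The limits (8) with $v\in\operatorname{col}W$ therefore span a space of dimension $\min\{D,Nn\}$.

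Hence some minor of this order of the map $V\mapsto J_H(VW^T)$ is a nonzero polynomial in $H$. By Proposition 1(a), it is nonzero for almost every $X$.

*Part (b).* After reordering the samples, we may assume $E_1\notin\operatorname{col}W$. Note that $L>n$, since $Nn<D\le NL$. Choose a set $S$ of $n+1$ rows on which $[W\;E_1]$ is invertible.

Since $D>Nn$, Lemma 1 gives, after trimming, stars of sizes $n+1,n,\dots,n$. Relabel the vertices of this packing so that $S_1=S$. Take $\varepsilon_1=\varepsilon$, and take $\varepsilon_i=\varepsilon^2$ for $i>1$.

A basis of $\mathcal W+\mathbb CE$ consists of $E$ and the matrices whose only nonzero row, say row $i$, is a column of $W$. Divide the images of the latter under $J_H$ by $\varepsilon_i$, and divide $J_H(E)$ by $\varepsilon$. The rows $i>1$ of $E$ contribute $O(\varepsilon)$ and disappear in the limit.

By (8), the limits are the columns of the invertible matrices $[W\;E_1]_S$ and $W_{S_i}$, $i>1$, placed on disjoint sets of edges. They are linearly independent, so $J_H$ is injective on $\mathcal W+\mathbb CE$ for small $\varepsilon$. ∎

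## Appendix C: Proof of Lemma 3

We use the following result.

**Ax's theorem** [14, Thm. 3]. Let a field of characteristic zero carry a set of derivations with common field of constants $\mathbb C$. Let $y_1,\dots,y_s$ and nonzero $z_1,\dots,z_s$ satisfy $\partial z_j=z_j\,\partial y_j$ for each of the derivations $\partial$. If the $y_j$ are $\mathbb Q$-linearly independent modulo $\mathbb C$, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y,z)\ge s+\operatorname{rank}(\partial y_j)_{\partial,j}.$$

We work in the fraction field of the complex-valued real-analytic functions on $\Omega$. The derivations $\partial$ are the $Nn$ partial derivatives, and their constants are $\mathbb C$. Let $Y',Z',H'$ denote $Y,Z,H$ evaluated at $\Phi(X)$. Put
$$\mathbb F=\mathbb C(Z),\qquad \mathbb K=\mathbb C(Z,Z').$$
Since $\Phi(\Omega)$ is open, the entries of $H'$ are algebraically independent. The nonzero minors supplied by Lemma 2(b) therefore remain nonzero at $H'$. Recalling that $L>n$, we obtain:

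$(\ast)$ The map $J_{H'}$ is injective on the $\mathbb K$-span $\mathbb K\mathcal W$ of $\mathcal W$. It is also injective on $\mathbb K\mathcal W+\mathbb KE$ for each constant matrix $E\notin\mathcal W$.

*Step 1: both fields are closed under every $\partial$.* For $\mathbb F$ this is clear, because $\partial Y$ is constant. Differentiating $H'^TH'=H^TH$ gives
$$J_{H'}\big((\partial\Phi)W^T\big)=\partial(H^TH).$$
This is a linear system for $\partial\Phi$ over $\mathbb K$, and it has full column rank by $(\ast)$. Hence $\partial\Phi$ has entries in $\mathbb K$. So does $\partial Z'=Z'\circ((\partial\Phi)W^T)$.

*Step 2: $\mathbb K$ is algebraic over $\mathbb F$.* Let $\mathcal D$ be the $\mathbb K$-vector space of derivations of $\mathbb K$ that vanish on $\mathbb F$. Its dimension is $\operatorname{trdeg}_{\mathbb F}\mathbb K$. For $\delta\in\mathcal D$, let $\eta(\delta)$ be the matrix with entries $\delta z'_{il}/z'_{il}$. The map $\eta$ is $\mathbb K$-linear and injective. Applying $\delta$ to $H'^TH'=H^TH$ gives
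$$J_{H'}(\eta(\delta))=0. \tag{9}$$

By Step 1, the commutator $[\partial,\delta]$ belongs to $\mathcal D$. The quotient rule gives
$$\partial\,\eta(\delta)=\eta([\partial,\delta])+\delta(\partial\Phi)\,W^T.$$
Thus the subspace $\mathcal E=\eta(\mathcal D)+\mathbb K\mathcal W$ is closed under entrywise differentiation.

Take the basis of $\mathcal E$ in reduced echelon form. Each derivative of a basis vector lies in $\mathcal E$ and vanishes in all pivot positions, so it is zero. Hence $\mathcal E$ has a basis of constant matrices.

By (9), each such matrix $E$ satisfies $J_{H'}(E)\in J_{H'}(\mathbb K\mathcal W)$, and $(\ast)$ forces $E\in\mathcal W$. Therefore $\mathcal E=\mathbb K\mathcal W$. Now (9) and $(\ast)$ give $\eta(\delta)=0$ for every $\delta$, so $\mathcal D=0$.

*Step 3: $\Phi$ is affine.* Write $\langle M,E\rangle=\sum_{i,l}M_{il}E_{il}$, and define
$$\Lambda=\Big\{M\in\mathbb Q^{N\times L}:\ \langle M,Y'\rangle\in\mathbb C+\sum\nolimits_{i,l}\mathbb Q\,y_{il}\Big\}.$$
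Let $\Lambda_{\mathbb C}$ be its complex span. Put $\alpha=\dim\Lambda_{\mathbb C}$, and let $\beta$ be the rank of $M\mapsto MW$ on $\Lambda_{\mathbb C}$.

Modulo constants, the entries of $Y$ and $Y'$ span a $\mathbb Q$-space of dimension $2NL-\alpha$. Choose a basis among these entries that includes all entries of $Y$. Its Jacobian has rank $Nn$, so Ax's theorem gives
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(X,\Phi,Z,Z')\ge 2NL-\alpha+Nn.$$

For $M\in\Lambda$, the function $\langle MW,\Phi\rangle$ is affine in $X$. Hence $\operatorname{trdeg}_{\mathbb C}\mathbb C(X,\Phi)\le2Nn-\beta$. Adjoining $Z$ adds at most $NL$, and adjoining $Z'$ adds nothing by Step 2. Comparing the two bounds yields
$$\alpha-\beta\ge N(L-n).$$

The right side is the dimension of the entire kernel of $M\mapsto MW$ on $\mathbb C^{N\times L}$. Thus $\Lambda_{\mathbb C}$ contains this kernel, and so the annihilator of $\Lambda_{\mathbb C}$ lies in $\mathcal W$. The annihilator is spanned by rational matrices, so it is zero by Proposition 1(c). Hence $\Lambda=\mathbb Q^{N\times L}$.

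It follows that the rows of $Y'$ satisfy $y'_i=\sum_jM_{ij}y_j+\text{const}$ for rational $L\times L$ matrices $M_{ij}$. Differentiating in $x_j$ gives
$$W\,\frac{\partial\Phi_i}{\partial x_j}=M_{ij}W.$$
By Proposition 1(c), each $M_{ij}$ is a scalar matrix $P_{ij}I$. Therefore $\Phi(X)=PX+X_0$ with $X_0$ constant. The matrix $P$ is invertible because $\Phi$ is a local diffeomorphism.

*Step 4: $\Phi$ is a permutation.* By analyticity, $G(PX+X_0)=G(X)$ for all $X$. Fix a neuron $l$ with weight vector $w_l$, and put $g=\sigma^2$. The $(l,l)$ entry of this identity reads
$$\sum\nolimits_i g(s_i)=\sum\nolimits_j g(t_j),\qquad s=Pt+\gamma,\quad t\in\mathbb R^N,$$
where $\gamma=X_0w_l+b_l(\mathbf 1-P\mathbf 1)$. Differentiating in $s_i$ gives
$$g'(s_i)=\sum\nolimits_j(P^{-1})_{ji}\,g'(t_j).$$

Suppose that row $i$ of $P$ has at least two nonzero entries. Then there is a vector $\tau$ without zero entries such that $(P\tau)_i=0$. Along $t=\theta\tau$ with $\theta\to\infty$, the left side is a positive constant and the right side tends to zero. This is impossible, so $P$ has exactly one nonzero entry in each row and each column.

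For such an entry $P_{ij}$, varying $t_j$ alone shows that $g(P_{ij}t_j+\gamma_i)-g(t_j)$ is constant. Since $g$ is strictly increasing, $P_{ij}>0$. Letting $t_j\to-\infty$ shows that the constant is zero, and so $P_{ij}=1$ and $\gamma_i=0$. Thus $P$ is a permutation matrix and $X_0w_l=0$ for every $l$. Since $W$ has rank $n$, we conclude that $X_0=0$. ∎

## Appendix D: Proof of Lemma 4

For a message $U^k=ue^T$ with $e\in\mathbb R^r$ a unit vector, (6) and (7) give
$$(A^k)^Te=\frac{B^Tu+\zeta(A^{k-1})^Te}{u^TGu+\kappa},\qquad \Gamma^ke=\|a\|^2Gu-Ba,\quad\text{where } a=(\hat A^k)^Te. \tag{10}$$

We first show that the columns of the matrices $U^k(\Gamma^k)^T$, $k\le L$, span $\mathbb R^L$ for almost all messages. Since $A^0\ne0$ and $B\ne0$, all the heads are nonzero for almost all messages. Fix the first $k-1$ messages, and suppose that $\xi\ne0$ is orthogonal to the columns obtained so far.

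Choose $e$ with $(A^{k-1})^Te\ne0$. For almost every $u$, we have $a\neq0$ and $\xi^Tu\ne0$. We also have $Gu\notin\operatorname{col}B$, because $\operatorname{rank}G>d$. By (10),
$$\xi^TU^k(\Gamma^k)^T=(\xi^Tu)(\Gamma^ke)^T\ne0.$$
The left side is therefore a nonzero rational function of $U^k$. Hence almost every $U^k$ enlarges the span, and $L$ messages suffice.

Fix such messages. On the semialgebraic set of consistent candidates, consider the linear map
$$(G',B')\mapsto\Big(B',\ \big((U^k)^TG'U^k\big)_{k\le L}\Big),$$
whose target has dimension $q$. By (6), the image of a candidate determines all of its first $L$ heads. Write $\hat A$ for the head that it uses in $\Gamma^k$. By (7), the image then determines
$$G'U^k\hat A\hat A^T=\Gamma^k+B'\hat A^T.$$
The columns of $(\Gamma^k)^T$ lie in $\operatorname{col}\hat A=\operatorname{col}(\hat A\hat A^T)$. Thus $G'U^k(\Gamma^k)^T$ is determined for each $k\le L$, and the spanning property determines $G'$. The map is injective on the consistent candidates, which proves the bound. ∎

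## Appendix E: Proof of Lemma 5

Let $A,A'$ be the current heads, and suppose that the next two gradients agree identically. Fix a unit vector $e$. Choose $v$ with $B^Tv\ne0$ and $Gv\notin\operatorname{col}B$. Such vectors are dense, and they satisfy $v^TGv>0$.

Take the first message to be $s\,ve^T$. By (10), the transposed new head of the agent, applied to $e$, is
$$a(s)=\frac{sB^Tv+\zeta A^Te}{s^2v^TGv+\kappa}.$$
Let $a'(s)$ be the corresponding vector for the candidate. The rational functions $\|a(s)\|^2$ and $s\|a(s)\|^2$ have numerators of degrees two and three, and a denominator of degree four. Each therefore has a pole at a complex root of $s^2v^TGv+\kappa$.

For DMTL-ELM, take the second message to be $ue^T$ with $u$ arbitrary. Comparing the terms of the second gradient that are linear in $u$ gives
$$\|a(s)\|^2G=\|a'(s)\|^2G'.$$
For FO-DMTL-ELM, equality of the first gradients gives
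$$s\|a(s)\|^2Gv-Ba(s)=s\|a'(s)\|^2G'v-B'a'(s).$$
To this identity we apply a linear functional that vanishes on $\operatorname{col}B$ but not on $Gv$.

In either case, the left side has a pole at a root of $s^2v^TGv+\kappa$. The right side can have poles only at roots of $s^2v^TG'v+\kappa$. Hence $v^TG'v=v^TGv$ for a dense set of $v$, and $G'=G$. This contradicts the hypothesis. ∎
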